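\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\OP}{O_{\mathrm P}}
\newcommand{\oP}{o_{\mathrm P}}
\newcommand{\K}{\mathcal K}
\newcommand{\dto}{\stackrel{\mathcal D}{\to}}

\title{Least Squares Change Point Estimation in Dependent Panel Data:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the least squares estimator of a common mean shift in a large panel whose errors form a vector moving average of infinite order. Bhattacharjee, Banerjee and Michailidis (2019) gave its convergence rate and its limit law in three regimes. We derive the rate, under their hypotheses, from one algebraic identity and Doob's inequality. The main step writes the increments of a squared partial sum, one pair of lags at a time, as a forward martingale difference, a backward martingale difference and a diagonal term. The resulting expansion of the criterion is uniform over all candidate dates, so it also yields the limit laws. Two examples show that the two non-degenerate limit laws are false as originally printed, and we prove them in corrected form.
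\end{abstract}

\section{Introduction}\label{sec:intro}

When many series change their means on the same day, the natural estimate of that day is the split of the sample with the smallest total residual sum of squares. \citet{BBM2019}, abbreviated BBM below, studied this estimate for $p$ series observed at $n$ time points, with errors that are dependent both over time and across series. Their main results are its convergence rate (their Theorem 2.1) and its asymptotic distribution (their Theorem 2.2).

The difficulty comes from the $2p$ unknown means. Fitting them adds to the criterion a quadratic form in the errors. This form must be shown to be negligible at all candidate dates at once, and the signal-to-noise condition leaves no room for a logarithmic loss.

\medskip\noindent
{\bf Literature review:}
For one series with linear process errors, \citet{Bai1994} obtained the rate and the limit law by extending the inequality of \citet{HR1955}. Independent panels were treated by \citet{Bai2010} and \citet{BBM2017}, and panels with a common factor by \citet{HHRW2017}. Other estimators for high-dimensional data are analyzed by \citet{Kaul2020}, \citet{WS2023} and \citet{WZLF2026}. \citet[Proposition 4.2]{RPR2026} give a short localization argument for independent Gaussian noise, based on Gaussian concentration.

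For the model considered here, BBM expand the criterion into sixteen terms, bound their means and variances with the help of fourth order cumulants, and apply a general rate theorem for M-estimators \citep{VW1996}. They pass from a pointwise variance to a supremum by applying Doob's inequality to the centered criterion, which is in general not a martingale. The closest recent work is \citet{SKM2026}, where a preliminary estimator in a vector autoregression is localized under the same signal-to-noise condition. By the authors' account, that proof also balances a modulus bound against a drift condition; we have not examined its details.

\medskip\noindent
{\bf Key contributions:}
We prove a single expansion of the criterion, displayed in \eqref{eq:key}, and read off both theorems from it. The argument needs no cumulants, no preliminary consistency step and no general rate theorem, and it uses no result of BBM. It gives their Theorems 2.1 and 2.2(a) as stated. Their Theorems 2.2(b) and (c) cannot be proved as stated (Examples \ref{ex:sign} and \ref{ex:normal}). A sign is missing to the left of the change point, and their Assumption (A9) does not give the normality that they assert. We restore the sign, replace (A9) by the condition that is necessary for that normality, make a boundary condition explicit, and drop their Assumption (A3). Their adaptive confidence intervals are not discussed.

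The ingredients are classical. Lemma \ref{lem:doob} is an inequality of H\'ajek--R\'enyi type, used as in \citet{Bai1994}. Bounding a dependent sum one lag at a time goes back at least to \citet{McLeish1975}, and the martingale structure of the triangular part of a quadratic form is standard \citep[e.g.][]{deJong1987}. The passage to the limit is the usual argmax argument \citep{KP1990,VW1996}, with normality obtained from small coefficients as in \citet{PU1997}. Our contribution is their combination in Lemma \ref{lem:noise}(c) and in \eqref{eq:key}.

Section \ref{sec:model} fixes the model. Section \ref{sec:results} states the theorems and gives the two examples. Section \ref{sec:app} adds details on the third regime, and Section \ref{sec:proofs} contains the proofs.

\subsection{Modeling Framework}\label{sec:model}

The observations are $p$-dimensional vectors
\begin{equation}\label{eq:model}
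X_t=\mu_1I(t\le m)+\mu_2I(t>m)+\varepsilon_t,\qquad
\varepsilon_t=\sum_{j=0}^\infty A_j\eta_{t-j},\qquad 1\le t\le n.
\end{equation}
The coordinates $\eta_{kt}$, $k\ge1$, $t\in\mathbb Z$, of the innovations are i.i.d.\ with mean $0$, variance $1$ and fourth moment $\kappa<\infty$. The second formula defines $\varepsilon_t$ for all $t\in\mathbb Z$. The dimension $p$, the date $m$, the means and the deterministic $p\times p$ matrices $A_j$ may all depend on $n$. The change point is $\tau_n=m/n$, and it lies in $(c^*,1-c^*)$ for a fixed $c^*>0$. (BBM write $m=[n\tau_n]$; their conclusion $P(\hat\tau_n=\tau_n)\to1$ presupposes that $n\tau_n$ is an integer.)

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Put
\[
\delta=\mu_1-\mu_2\neq0,\qquad \gamma_p=\sum_{j=0}^\infty\|A_j\|\in(0,\infty),\qquad
r=\frac{\gamma_p^2}{\|\delta\|^2},\qquad \rho=\frac{pr}{n}.
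\]

\section{The estimator and its asymptotic properties}\label{sec:results}

Let $\mathcal T_n$ be the set of integers in $(c^*n,(1-c^*)n)$, and let $\bar X_{a:b}$ be the average of $X_a,\dots,X_b$. The estimator is $\hat\tau_n=\hat m/n$, where $\hat m$ is any minimizer over $\mathcal T_n$ of
\[
L(\ell)=\sum_{t=1}^{\ell}\|X_t-\bar X_{1:\ell}\|^2+\sum_{t=\ell+1}^{n}\|X_t-\bar X_{\ell+1:n}\|^2 .
\]
The signal-to-noise condition of BBM is

\smallskip\noindent
{\bf (SNR)} $np^{-1}\gamma_p^{-2}\|\mu_1-\mu_2\|^2\to\infty$, that is, $\rho\to0$.

\begin{theorem}\label{thm:rate}
Under (SNR), $n\gamma_p^{-2}\|\mu_1-\mu_2\|^2(\hat\tau_n-\tau_n)=\OP(1)$.
\end{theorem}

In other words, $\hat m$ misses $m$ by $\OP(r)$ observations.

\subsection{Asymptotic distribution of the estimator}

The three regimes are (a) $1/r\to\infty$, (b) $1/r\to0$ and (c) $1/r\to c\in(0,\infty)$. We keep the labels that BBM give to their assumptions. For real $u$, let $J(u)$ be the set of integers in $(u\wedge0,u\vee0]$.

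\medskip\noindent
{\bf Regime (b), assumptions.}

\smallskip\noindent
{\bf (A0)} $(n/r)\min(\tau_n-c^*,\,1-c^*-\tau_n)\to\infty$.

\smallskip\noindent
{\bf (A1)} For all real $h_1,h_2$, the following limit exists:
\[
\sigma_{h_1,h_2}=\lim\gamma_p^{-4}\sum_{s\in J(rh_1)}\sum_{t\in J(rh_2)}\Cov(\delta'\varepsilon_s,\delta'\varepsilon_t).
\]

\noindent
{\bf (A2)} The matrix $(\sigma_{h_i,h_j})$ is positive definite for any finitely many distinct nonzero $h_i$.

\smallskip\noindent
Condition (A0) is implicit in BBM. It says that the rescaled search interval grows to the whole line, and it follows from (SNR) if $\tau_n$ stays away from $c^*$ and $1-c^*$. Without it, $m$ could be the first point of $\mathcal T_n$, which would force $\hat\tau_n\ge\tau_n$.

\medskip\noindent
{\bf Regime (c), assumptions.}
Let $\K_0$ be the set of coordinates $k\le p$ with $\lim\delta_k\ne0$, and let $\K_n$ consist of the others. Define
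\[
\zeta_{0t}=\gamma_p^{-2}\sum_{k\in\K_n}\delta_k\varepsilon_{kt},\qquad
\zeta_{kt}=\gamma_p^{-1}\varepsilon_{kt}\quad(k\in\K_0).
\]

\noindent
{\bf (A4)} $\K_0$ is the same finite set for all $n$.

\smallskip\noindent
{\bf (A5)} $\tau_n$ converges to a point of $(c^*,1-c^*)$.

\smallskip\noindent
{\bf (A6)} The covariances of the array $\{\zeta_{kt}:k\in\K_0\cup\{0\},\,t\in\mathbb Z\}$ converge. We write $\{\zeta^*_{kt}\}$ for a centered Gaussian array with the limiting covariances.

\smallskip\noindent
{\bf (A7)} Any finitely many distinct $\zeta_{kt}^*$ have a positive definite covariance matrix.

\smallskip\noindent
{\bf (A8)} $\gamma_p^{-1}\mu_{ik}\to\mu_{ik}^*$ for $k\in\K_0$ and $i=1,2$, and, if $\K_0$ is not empty,
\[
\frac{\max_{k\in\K_0}\max_{i\le p}\big(\sum_j|A_j(k,i)|^3\big)^{1/3}}
{\min_{k\in\K_0}\min_{i\le p}\big(\sum_j|A_j(k,i)|^2\big)^{1/2}}=o(p^{1/6}).
\]

\noindent
{\bf (A9$'$)} Either the innovations are Gaussian, or $\gamma_p^{-2}\sup_{i,j}\big|\sum_{k\in\K_n}\delta_kA_j(k,i)\big|\to0$.

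\begin{theorem}\label{thm:dist}
Assume (SNR).

\smallskip\noindent
(a) In Regime (a), $P(\hat\tau_n=\tau_n)\to1$.

\smallskip\noindent
(b) In Regime (b), under (A0)--(A2),
\[
n\gamma_p^{-2}\|\mu_1-\mu_2\|^2(\hat\tau_n-\tau_n)\dto\argmax_{h\in\mathbb R}\big\{-|h|/2+\sgn(h)B_h^*\big\},
\]
where $B^*$ is a centered Gaussian process with continuous paths and covariance $\sigma_{h_1,h_2}$.

\smallskip\noindent
(c) In Regime (c), under (A4)--(A8) and (A9$'$), with $\delta_k^*=\mu_{1k}^*-\mu_{2k}^*$,
\[
n(\hat\tau_n-\tau_n)\dto\argmax_{h\in\mathbb Z}\Big\{-c|h|/2+\sgn(h)\sum_{t\in J(h)}\Big(\zeta_{0t}^*+\sum_{k\in\K_0}\delta_k^*\zeta_{kt}^*\Big)\Big\}.
\]
Both maximizers exist and are unique almost surely.
\end{theorem}

\noindent
{\bf Discussion of Theorem \ref{thm:dist}.}
Apart from (A0) and the notation explained in Section \ref{sec:app}, the statement differs from that of BBM in three respects.

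First, in (b) they also assume (A3), which requires $\max_k|\delta_k|=o(\|\delta\|)$ unless $A_j=0$ for all $j\ge1$. This is not needed.

Second, they omit the factor $\sgn(h)$. In (b) the omission is harmless if $\sigma_{h_1,h_2}=0$ whenever $h_1<0<h_2$, because the two halves of $B^*$ are then independent and symmetric. This covers moving averages of fixed finite order. In general the factor changes the limit law (Example \ref{ex:sign}).

Third, in place of (A9$'$) they assume {\bf (A9)} $\gamma_p^{-1}\max_{k\in\K_n}|\delta_k|\to0$. This implies (A9$'$) whenever the absolute column sums of the $A_j$ are uniformly $O(\gamma_p)$. In particular it does so for diagonal $A_j$, and under the condition $\beta_p=O(\gamma_p)$ that BBM discuss, where $\beta_p=\sum_j\max_i\sum_k|A_j(k,i)|$. In general (A9) is not enough (Example \ref{ex:normal}).

\subsection{Illustrative Examples}

In both examples $m=[n/2]$, and $\mathbf 1$ denotes the vector of $p$ ones. Neither example is used in the proofs.

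\begin{Example}\label{ex:sign}
{\bf The sign matters.} Take $p=r=\lceil n^{1/3}\rceil$, $\delta=(pr)^{-1/2}\mathbf 1$ and $A_j=r^{-1}(1-1/r)^jI_p$. Then $\gamma_p=1$ and
\[
\Cov(\delta'\varepsilon_s,\delta'\varepsilon_t)=\frac{(1-1/r)^{|t-s|}}{r(2r-1)}.
\]
Hence (A1) holds with $B_h^*=\int_{h\wedge0}^{h\vee0}Y_u\,du$, where $Y$ is the stationary Ornstein--Uhlenbeck process with covariance $e^{-|u-v|}/2$. Its spectral density is positive, which gives (A2). Conditions (SNR), (A0) and (A3) are clear.

For $u\ge0$ write $Y_{\pm u}=e^{-u}Y_0+Y_u^{\pm}$. Here $Y_0$, $Y^+$ and $Y^-$ are independent, and $Y^+$ and $Y^-$ have the same symmetric law. The variable
\[
U=\sup_{h>0}\frac{\int_0^hY_u^+\,du-h/2}{1-e^{-h}}
\]
is finite, by continuity of $Y^+$ and the ergodic theorem. Let $g(y)=P(U\le-y)$. The maximizer in Theorem \ref{thm:dist}(b) equals $0$ with probability $E\{g(Y_0)g(-Y_0)\}$. Without the factor $\sgn(h)$, that probability is $E\{g(Y_0)^2\}$. The difference is $\frac12E\{g(Y_0)-g(-Y_0)\}^2$, which is positive because $g(-\infty)=1$ and $g(\infty)=0$.
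\end{Example}

\begin{Example}\label{ex:normal}
{\bf (A9) does not give a Gaussian limit.} Let the $\eta_{kt}$ be random signs, $p=\lceil\sqrt n\,\rceil$ and $\delta=3p^{-1/2}\mathbf 1$. Let $A_0$ be orthogonal with first column $p^{-1/2}\mathbf 1$, and let $A_j=0$ for $j\ge1$. Then $\gamma_p=1$, $c=9$, $\K_0$ is empty and $\zeta_{0t}=\delta'\varepsilon_t=3\eta_{1t}$. Thus (SNR) and (A4)--(A9) hold.

The limit claimed by BBM is the maximizer of a two-sided random walk with $N(-9/2,9)$ steps, and it is nonzero with positive probability. The actual steps, $-9/2\pm3$, are always negative. In the notation of Section \ref{sec:proofs}, $|Z_n(h_\ell)|\le|h_\ell|/3$, so \eqref{eq:key} gives
\[
L(m)-L(\ell)\le-c^*|h_\ell|/3+\oP(1)(1+|h_\ell|)
\]
uniformly in $\ell$. Since $|h_\ell|\ge9$ for $\ell\ne m$, we have $P(\hat\tau_n=\tau_n)\to1$.
\end{Example}

\section{Appendix: Additional details on Regime (c)}\label{sec:app}

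\noindent
{\bf The form of the limit.}
BBM write the limit with the drift $-c_1|h|/2$ and summands $W_t^*+A_t^*$. Here $c_1=c-\sum_{k\in\K_0}\delta_k^{*2}$ and $W_t^*=\zeta_{0t}^*$. Their $A_t^*$ is half the difference of the squared distances from the limiting observation to $\mu_2^*$ and to $\mu_1^*$, over the coordinates in $\K_0$. With time counted from the change point, that observation is $\mu_{1k}^*+\zeta_{kt}^*$ for $t\le0$ and $\mu_{2k}^*+\zeta_{kt}^*$ for $t>0$. Therefore
\[
A_t^*=\sum_{k\in\K_0}\delta_k^*\zeta_{kt}^*\pm\frac12\sum_{k\in\K_0}\delta_k^{*2},
\]
with the plus sign for $t\le0$. The process in Theorem \ref{thm:dist}(c) is thus $-c_1|h|/2+\sgn(h)\sum_{t\in J(h)}(W_t^*+A_t^*)$.

\medskip\noindent
{\bf Necessity of (A9$'$).}
Under (A6), $\zeta_{0t}$ has a normal limit only if (A9$'$) holds. Indeed, the supremum in (A9$'$), with its factor $\gamma_p^{-2}$, is the largest absolute coefficient of an innovation in $\zeta_{0t}$. Suppose it does not tend to $0$. Along a subsequence, $\zeta_{0t}$ then has the law of $a_n\eta_{11}+R_n$, where $a_n\to a\ne0$ and $R_n$ is independent of $\eta_{11}$ and converges in law. By Cram\'er's theorem, a sum of two independent variables is normal only if both are. So a normal limit forces $\eta_{11}$ to be Gaussian.

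\section{Proofs}\label{sec:proofs}

Dividing the data by $\gamma_p$ changes none of $\hat m$, $r$, $\rho$, $\sigma_{h_1,h_2}$ and $\zeta_{kt}$ (the set $\K_0$ is kept as it was). We may therefore assume that
\[
\sum_j\|A_j\|=1,\qquad\|\delta\|^2=1/r.
\]
For $0\le\ell\le n$ and $h\in\mathbb R$, put
\[
h_\ell=\frac{\ell-m}{r},\qquad S_\ell=\sum_{t=1}^\ell\varepsilon_t,\qquad T_\ell=S_\ell-S_n,\qquad
Z_n(h)=\int_m^{m+rh}\delta'\varepsilon_{\lceil u\rceil}\,du .
\]
Then $Z_n$ is continuous and $Z_n(h_\ell)=\delta'(S_\ell-S_m)=\delta'(T_\ell-T_m)$. The letter $C$ denotes constants free of $n$, and all $\OP$ and $\oP$ bounds are uniform in $\ell$.

\subsection{Useful lemmas}

For $x=(x_1,\dots,x_n)\in\mathbb R^n$, define the seminorm
\[
N(x)=\max_{0\le\ell\le n}\,(1+|h_\ell|)^{-2/3}\,\bigg|\sum_{t=(\ell\wedge m)+1}^{\ell\vee m}x_t\bigg| .
\]

\begin{lemma}\label{lem:doob}
If $x_1,\dots,x_n$ or $x_n,\dots,x_1$ is a martingale difference sequence and $Ex_t^2\le v^2$ for all $t$, then $EN(x)\le Cv\sqrt r$.
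\end{lemma}

\begin{proof}
The sums with $|h_\ell|\le2^i$ involve a block of at most $2^{i+1}r$ consecutive terms. Adding these terms from the appropriate end of the block gives a martingale, and each sum is a difference of two of its values. By Doob's $L^2$ inequality, the largest absolute sum has expectation at most $4v(2^{i+1}r)^{1/2}$. If $i\ge0$ is the least integer with $|h_\ell|\le2^i$, then $1+|h_\ell|\ge2^{i-1}$. Hence
\[
EN(x)\le\sum_{i\ge0}2^{-2(i-1)/3}\,4v(2^{i+1}r)^{1/2}=Cv\sqrt r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Let $V$ be either $S$ or $T$. Then

\smallskip\noindent
(a) $\|V_m\|=\OP(\sqrt{np})$;

\smallskip\noindent
(b) $|Z_n(h_\ell)|\le\OP(1)(1+|h_\ell|)^{2/3}$;

\smallskip\noindent
(c) $n^{-1}\big|\,\|V_\ell\|^2-\|V_m\|^2\big|\le2\rho|h_\ell|+\OP(\sqrt\rho)(1+|h_\ell|)^{2/3}$.
\end{lemma}

\begin{proof}
The series in \eqref{eq:model} converges absolutely almost surely, so we may apply the triangle inequality over the lags.

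(a) Lag $j$ contributes $A_j$ times a sum of at most $n$ innovation vectors. Hence $E\|V_m\|\le\sum_j\|A_j\|\sqrt{np}=\sqrt{np}$.

(b) For fixed $j$, the variables $\delta'A_j\eta_{t-j}$ are independent and centered, with variance at most $\|A_j\|^2/r$. By Lemma \ref{lem:doob}, $EN\big((\delta'\varepsilon_t)_t\big)\le C\sum_j\|A_j\|=C$.

(c) The increments of $\|V_t\|^2$ are
\[
x_t=\varepsilon_t'(V_t+V_{t-1})=\sum_{s=1}^nb_{ts}\,\varepsilon_t'\varepsilon_s
=\sum_{i,j\ge0}\ \sum_{s=1}^nb_{ts}\,\eta_{t-i}'A_i'A_j\eta_{s-j},
\]
where the $b_{ts}$ are deterministic and $|b_{ts}|\le2$. Fix $i$ and $j$, put $M=A_i'A_j$, and split the inner sum into three parts.
\begin{itemize}
\item The terms with $s-j<t-i$ give martingale differences as $t$ increases, for the fields $\sigma(\eta_u:u\le t-i)$.
\item The terms with $s-j>t-i$ give martingale differences as $t$ decreases, for the fields $\sigma(\eta_u:u\ge t-i)$.
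\item The term with $s-j=t-i$, if present, is $b_{ts}\eta_{t-i}'M\eta_{t-i}$. These variables are independent over $t$, and their means are at most $2p\|M\|$ in absolute value.
\end{itemize}
Each of the first two parts is a sum of at most $n$ orthogonal terms, so its second moment is at most $4n\|M\|_F^2$. The third has variance at most $8\kappa\|M\|_F^2$, because
\[
\Var(\eta_0'M\eta_0)=(\kappa-1)\sum_kM_{kk}^2+\sum_{k<k'}(M_{kk'}+M_{k'k})^2\le2\kappa\|M\|_F^2 .
\]
Since $\|M\|_F\le\sqrt p\,\|A_i\|\|A_j\|$, Lemma \ref{lem:doob} applies to each centered part with $v=C\sqrt{np}\,\|A_i\|\|A_j\|$. Summing over $i$ and $j$ gives
\[
|Ex_t|\le2p,\qquad EN(x-Ex)\le C\sqrt{npr}=Cn\sqrt\rho .
\]
This proves (c), as $2p|\ell-m|=2n\rho|h_\ell|$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

We have
\[
L(\ell)=\sum_{t=1}^n\|X_t\|^2-\frac1\ell\Big\|\sum_{t\le\ell}X_t\Big\|^2-\frac1{n-\ell}\Big\|\sum_{t>\ell}X_t\Big\|^2,
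\]
and $L$ is unchanged when the same vector is added to all observations.
\begin{itemize}
\item For $\ell\ge m$, take $\mu_2=0$. The two partial sums are $m\delta+S_\ell$ and $-T_\ell$. Put $w_\ell=m/\ell$ and $V=S$.
\item For $\ell\le m$, take $\mu_1=0$. They are $S_\ell$ and $-(n-m)\delta-T_\ell$. Put $w_\ell=(n-m)/(n-\ell)$ and $V=T$.
\end{itemize}
In both cases, expanding the squares gives
\begin{align*}
L(m)-L(\ell)={}&w_\ell\{2Z_n(h_\ell)-|h_\ell|\}-2(1-w_\ell)\delta'V_m\\
&+\Big(\frac{\|S_\ell\|^2}{\ell}-\frac{\|S_m\|^2}{m}\Big)
+\Big(\frac{\|T_\ell\|^2}{n-\ell}-\frac{\|T_m\|^2}{n-m}\Big).
\end{align*}
Let $\ell\in\mathcal T_n$. All denominators exceed $c^*n$, so $c^*\le w_\ell\le1$ and $1-w_\ell\le Cr|h_\ell|/n$. By Lemma \ref{lem:noise}(a) and $\|\delta\|=r^{-1/2}$, the second term is $\OP(\sqrt\rho)|h_\ell|$. By Lemma \ref{lem:noise}(a) and (c), the third is
\[
\frac{\|S_\ell\|^2-\|S_m\|^2}{\ell}-\frac{rh_\ell}{\ell m}\|S_m\|^2=\OP(\rho+\sqrt\rho)(1+|h_\ell|).
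\]
The fourth obeys the same bound, on replacing $S,\ell,m$ by $T,n-\ell,n-m$ in the numerators and denominators respectively. Under (SNR) we obtain, uniformly over $\ell\in\mathcal T_n$,
\begin{equation}\label{eq:key}
L(m)-L(\ell)=w_\ell\{2Z_n(h_\ell)-|h_\ell|\}+\oP(1)(1+|h_\ell|).
\end{equation}

Now take $\ell=\hat m$ and write $\hat h_n=(\hat m-m)/r$. The left side is nonnegative, so Lemma \ref{lem:noise}(b) gives
\[
\{c^*-\oP(1)\}(1+|\hat h_n|)\le\OP(1)(1+|\hat h_n|)^{2/3}.
\]
Hence $\hat h_n=\OP(1)$, which is the theorem.\qed

\subsection{Proof of Theorem \ref{thm:dist}}

\noindent
{\bf Proof of (a).} The integer $\hat m-m=\OP(r)$ tends to $0$ in probability.

\medskip
For (b) and (c) we use three standard facts.
\begin{itemize}
\item[(F1)] (Kolmogorov.) Continuous processes with $Z_n(0)=0$ and $E|Z_n(h)-Z_n(h')|^4\le C|h-h'|^2$ are tight in $C(\mathbb R)$, with the topology of locally uniform convergence.
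\item[(F2)] (Lyapunov.) If linear forms in the $\eta_{kt}$ have convergent variances and their largest absolute coefficient tends to $0$, they converge to the centered normal law with the limiting variance.
\item[(F3)] \citep[Lemma 2.6]{KP1990} Let a Gaussian process on a $\sigma$-compact metric space have continuous paths, and let its increment between any two distinct points have positive variance. Then almost surely it has at most one maximizer.
\end{itemize}

For finitely many real weights $f_t$,
\begin{equation}\label{eq:linear}
\sum_tf_t\,\delta'\varepsilon_t=\sum_sa_s'\eta_s,\qquad a_s=\sum_jf_{s+j}A_j'\delta .
\end{equation}
By Minkowski's inequality over the lags, the variance of this form is at most $r^{-1}\sum_tf_t^2$. By independence, its fourth moment is at most $3\kappa$ times its squared variance. An increment $Z_n(h)-Z_n(h')$ has $|f_t|\le1$ and $\sum_t|f_t|=r|h-h'|$, so (F1) applies. Together with Theorem \ref{thm:rate}, this shows that $(Z_n,\hat h_n)$ is tight. Let $(Z,\hat h)$ be any subsequential limit in law.

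Put $H=\mathbb R$ in Regime (b) and $H=c\mathbb Z$ in Regime (c). Then $\hat h\in H$, because $r\hat h_n$ is an integer. Condition (A0) holds in both regimes, since $r/n\to0$ and (A5) imply it. So for each $h\in H$ there are dates $\ell=\ell(n)\in\mathcal T_n$ with $h_\ell\to h$. Both $w_\ell$ and $w_{\hat m}$ are $1+\OP(r/n)$. Thus \eqref{eq:key} and $L(\hat m)\le L(\ell)$ give
\[
Z_n(\hat h_n)-|\hat h_n|/2\ \ge\ Z_n(h_\ell)-|h_\ell|/2-\oP(1).
\]
The map $(z,h)\mapsto z(h)$ is continuous, so $Z(\hat h)-|\hat h|/2\ge Z(h)-|h|/2$ almost surely. Letting $h$ run over a countable dense subset of $H$, we see that
\begin{equation}\label{eq:max}
\hat h\ \text{maximizes}\ Z(h)-|h|/2\ \text{over}\ H,\ \text{almost surely.}
\end{equation}
It remains to identify the law of $Z$ on $H$ and to check that the maximizer is unique. All subsequential limits of $\hat h_n$ then have the same law, and the whole sequence converges.

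\medskip\noindent
{\bf Proof of (b).} The variable $Z_n(h)$ differs from $\sgn(h)\sum_{t\in J(rh)}\delta'\varepsilon_{m+t}$ by a fraction of one summand, whose variance is at most $1/r\to0$. By (A1) and stationarity,
\[
\Cov\{Z_n(h),Z_n(h')\}\to\sgn(h)\sgn(h')\,\sigma_{h,h'}.
\]
A fixed linear combination of values of $Z_n$ has the form \eqref{eq:linear} with $|f_t|\le C$, so $\sup_s\|a_s\|\le C\|\delta\|\to0$. By (F2), $Z$ has the law of the process $\sgn(h)B_h^*$; in particular $B^*$ has a continuous version. By (A2) and (F3), the maximizer in \eqref{eq:max} is unique.

\medskip\noindent
{\bf Proof of (c).} For each $k$ we have $\sum_{i,j}A_j(k,i)^2\le\sum_j\|A_j\|^2\le1$. The denominator in (A8) is therefore at most $p^{-1/2}$, and so the numerator tends to $0$. Hence the coefficients of the innovations in $\zeta_{kt}$, $k\in\K_0$, tend to $0$ uniformly. By (A9$'$) the same is true of $\zeta_{0t}$, unless the whole array is already Gaussian. In either case, (A6) and (F2) show that the finite-dimensional laws of $\{\zeta_{kt}\}$ converge to those of $\{\zeta_{kt}^*\}$. For $h\in\mathbb Z$,
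\[
Z_n(h/r)=\sgn(h)\sum_{t\in J(h)}\Big(\zeta_{0,m+t}+\sum_{k\in\K_0}\delta_k\zeta_{k,m+t}\Big).
\]
Since $1/r\to c$ and $\delta_k\to\delta_k^*$, stationarity shows that $\{Z(ch)-c|h|/2:h\in\mathbb Z\}$ has the law of the process in the theorem. Its maximizer is unique by (A7) and (F3). By \eqref{eq:max} it equals $\hat h/c$, which is the limit of $r\hat h_n=n(\hat\tau_n-\tau_n)$.\qed

\end{document}
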